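# Estimating Embedding Complexity

Claude

*Autonomous unpublished manuscript*

## An Exponential Hardness Gap at Constant Complexity

**Abstract.** Cieslik, Dress, Huber and Moulton proposed to measure the difficulty of a discrete optimization problem by its *embedding complexity*, the size of the best dynamic-programming scheme for its solution space. We take the size of a scheme to be that of its largest relation, and show that this measure resists even very rough estimation. There is a constant $c>0$ such that, for every sufficiently large fixed $w$, it is NP-hard to distinguish embedding complexity at most $w$ from embedding complexity above $2^{c\sqrt w}$. This holds even if each coordinate has four states and the space is given by a deterministic scheme of constant complexity. An exponential gap follows for the least treewidth of a formulation with auxiliary Boolean variables. Conversely, for spaces given by schemes of bounded complexity, a doubly exponential guarantee can be achieved in polynomial time.

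**Keywords:** Discrete optimization, dynamic-programming schemes, embedding complexity, treewidth, structured DNNF, hardness of approximation.

## 1 Introduction

Cieslik, Dress, Huber and Moulton [8] view the solution space $R$ of an optimization problem as a subset of a product of small sets. A dynamic-programming scheme describes $R$ by local relations along a hierarchy of sets of coordinates, and then minimizes any additive score over $R$. The size of the best scheme is the embedding complexity $\mathrm{embc}(R)$. They hoped to use it to estimate the work that a given instance requires, and they announced a study of its relation to treewidth.

Treewidth suggests that such estimates should be available. For fixed $w$, one can decide in polynomial time whether a graph has treewidth at most $w$ [5]. The same holds for the branch-width of any integer-valued symmetric submodular function [15, 20]. In this note, we show that embedding complexity behaves quite differently, at least when a scheme is measured by its largest relation, which is one of the conventions offered in [8].

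- For every large fixed $w$, it is NP-hard to distinguish $\mathrm{embc}(R)\le w$ from $\mathrm{embc}(R)>2^{c\sqrt w}$ (Theorem 5.1). So, unless P = NP, there is no polynomial estimate of $\mathrm{embc}(R)$, even if the exponent of the running time may depend arbitrarily on $\mathrm{embc}(R)$.
- For every large fixed $k$, it is NP-hard to tell whether $R$ has a formulation with auxiliary Boolean variables of treewidth $O(\log k)$, or none of treewidth at most $k/6-1$ (Corollary 5.2).

The hard spaces come with a scheme of constant complexity, so optimizing over them is easy. Only the task of estimating the best scheme is hard.

Schemes are essentially the structured DNNF circuits of knowledge compilation [21, 7]. Their connection with formulations of small treewidth is studied in [19]; see also [9]. Hardness of approximation is known for minimizing nondeterministic automata [13] and for ordering the variables of decision diagrams and algebraic branching programs [23, 4]. In those results, the optimum grows with the input. NP-hardness at a fixed value is known for query-width [12] and for mim-width [3]. We know of no earlier hardness result for embedding complexity, or for the width of structured DNNF, at a fixed value.

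The proof rests on one observation. Suppose that a space permits any disagreement among the "blue" copies of a bit, but that otherwise the "red" copies must agree with the blue ones. A scheme can then compare each red copy with whichever blue copy is nearby. Thus a good hierarchy has to match red coordinates with blue ones, although the space itself names no matching. We make the choice of this matching NP-hard, using only a constant number of bits.

In Section 2, we recall the definitions. Section 3 introduces the spaces, Section 4 encodes a covering problem in them, and Section 5 proves the main result. In the last section, we give a doubly exponential upper bound for inputs of bounded complexity. We do not close the gap between one exponential and two.

## 2 Dynamic-Programming Schemes and Their Regions

Let $E$ be a finite set with $\#E\ge2$, let $(P_e)_{e\in E}$ be finite sets, and let $\emptyset\ne R\subseteq\prod_{e\in E}P_e$. As in [8], a *scheme* consists of

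- a binary hierarchy $\mathcal F$ on $E$, that is, the sets of leaves below the nodes of a rooted binary tree with leaf set $E$, which we call *clusters*;
- a set $P_F$ of *states* for each cluster $F$, where $P_{\{e\}}=P_e$; and
- a relation $R_F\subseteq P_F\times P_{F_1}\times P_{F_2}$ for each cluster $F$ with children $F_1,F_2$.

A *run* is a family $(\pi_F)_{F\in\mathcal F}$ of states satisfying all the relations. The scheme is a scheme *for* $R$ if the restrictions of its runs to the singletons are exactly the elements of $R$. It is *deterministic* if in each relation the states of the children determine that of the parent.

The *complexity* of a scheme is $\max_F\#R_F$, and $\mathrm{embc}(R)$ is the least complexity of a scheme for $R$. In a scheme of complexity $w$, each cluster takes at most $w$ different states in runs.

We call the edges of the hierarchy's tree *links*. Deleting some links leaves components that we call *regions*. A region *contains* $e\in E$ if $\{e\}$ is one of its nodes. Its *ports* are the clusters at the lower ends of the deleted links incident with it.

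**Lemma 2.1** *If two runs agree at the ports of a region, then following the first run inside the region and the second outside it gives a run.*

*Proof:* In each relation, a child on the other side of the region's boundary from its parent is a port. So the three states agree with one of the two runs. ∎

**Lemma 2.2** *Let $\mathcal K$ be a non-empty set of clusters other than $E$. One can delete the links above the members of $\mathcal K$, and some further links, so that there are at most $3\#\mathcal K$ regions, each with at most three ports. The coordinates in each region form a set $F-F'$, where $F$ is its top cluster and $F'$ is empty, the top of another region, or the parent of two such tops.*

*Proof:* At most $\#\mathcal K-1$ clusters have a member of $\mathcal K$ inside each of their two children. Delete also both links below each such cluster. Now consider two deleted links that leave a region downwards. Their lower ends both contain members of $\mathcal K$, so their least common ancestor is one of the clusters just considered. It lies in the region, so these ends are its children. The claims follow. ∎

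## 3 A Spin System on Two Trees

### 3.1 The Solution Space

Let $A$ and $B$ be disjoint rooted trees, called *red* and *blue*. Each leaf has one of $L$ *types*, and every type of a red leaf also occurs on a blue leaf. Vertices with children are *inner* vertices. The edge at a leaf is a *leaf edge*, and it inherits the leaf's colour and type.

Let $E$ be the set of edges of both trees, and put $P_e:=\{0,1\}^e$. This is the embedding used for spin glasses in [8]. An assignment $\sigma$ of spins $0,1$ to all vertices is *admissible* if

- **(A1)** two blue leaves of the same type have different spins, or
- **(A2)** any two leaves of the same type have the same spin.

We put
$$R(A,B):=\{(\sigma|_e)_{e\in E}\mid \sigma\text{ is admissible}\}.$$
A set $F\subseteq E$ *splits* a vertex if it contains some but not all of the edges at that vertex. Only inner vertices can be split.

**Lemma 3.1** *A deterministic scheme for $R(A,B)$ of complexity $2^{O(L)}$ can be constructed in polynomial time for fixed $L$.*

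*Proof:* Follow each tree upwards, joining the branches at a vertex one at a time, and finally join the two trees. Each cluster splits at most two vertices. Record their spins and, for each colour and type, the set of spins seen on such leaves. Require recorded spins of the same vertex to agree, and test admissibility at $E$. ∎

### 3.2 Matchings Give Small Schemes

The next two proofs use the familiar fact that inequality is cheap to certify while equality is expensive (cf. [16]).

**Lemma 3.2** *Suppose that there is a type-preserving bijection between red and blue leaves. Suppose also that there is a binary hierarchy in which the two edges of each matched pair form a cluster, and in which every cluster splits at most three vertices. Then $\mathrm{embc}(R(A,B))\le2^{10}(L+1)$.*

*Proof:* The state of a non-singleton cluster $F$ records the spins of the vertices that it splits, and a *mode*. The mode is either $*$ or a type $\tau$. In mode $\tau$, the state also records a set $S_F\subseteq\{0,1\}$. The relations require the following.

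- Recorded spins of the same vertex agree, and so do the modes of a parent and its non-singleton children.
- In mode $*$, the two leaves of each matched pair have equal spins.
- In mode $\tau$, the set $S_F$ is the union of the sets contributed by the children, and $S_E=\{0,1\}$. A singleton contributes the spin of its leaf if it is a blue leaf edge of type $\tau$, and nothing otherwise.

A run defines a spin assignment, because the spin of a vertex is passed along the path in the hierarchy between any two of its edges. A run in mode $\tau$ exists exactly if two blue leaves of type $\tau$ differ. A run in mode $*$ exists if (A2) holds. Conversely, in mode $*$ each red leaf agrees with its partner, so (A2) holds unless (A1) does. Hence this is a scheme for $R(A,B)$.

A triple in $R_F$ is determined by the mode and by at most three spins and one subset of $\{0,1\}$ for each child. This gives the bound. ∎

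### 3.3 Small Schemes Force Red and Blue Together

Call a type *orphaned* in a region if the region contains a red leaf edge of that type but no blue one.

**Lemma 3.3** *In a scheme for $R(A,B)$ of complexity at most $2^k$, each cluster splits at most $k$ vertices, and a region with at most three ports has at most $3k$ orphaned types.*

*Proof:* Give arbitrary spins to the vertices split by $F$, and spin $0$ to all others. These assignments are admissible; fix a run for each. Two of these runs cannot share their state at $F$. Otherwise Lemma 2.1 would give a run in which two edges disagree about a spin. This proves the first claim.

For the second, choose a bit $c_\tau$ for each orphaned type $\tau$. Give spin $c_\tau$ to all leaves of type $\tau$, and spin $0$ to all remaining vertices. Again, fix a run for each choice. If there are more than $3k$ orphaned types, the runs of two choices $c\ne c'$ agree at the ports. Follow $c$ inside the region and $c'$ outside. All blue leaves then follow $c'$, so (A1) fails. Some red leaf has spin $c_\tau\ne c'_\tau$, so (A2) fails too. This contradicts Lemma 2.1. ∎

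For an inner vertex $x$, let $E_x$ be the set of edges below $x$. For a leaf $x$, let $E_x$ consist of its leaf edge. Given a division into regions, we say that $x$ and $y$ *touch* if some region meets both $E_x$ and $E_y$. If two vertices touch, then so do their ancestors.

**Lemma 3.4** *Suppose that each tree has $N\ge kq$ leaves, where $q\ge2$, and that each inner vertex has at least $q$ leaves below it. Every scheme for $R(A,B)$ of complexity at most $2^k$ can be divided into at most $6N/(kq)$ regions, each with at most three ports, so that the following holds. For every set $\mathcal X$ of inner vertices, none an ancestor of another,*

*(a) each region meets $E_x$ for at most $5k$ members $x\in\mathcal X$, and*

*(b) at most $5k\,\#\mathcal X$ pairs of members of $\mathcal X$ touch.*

*Proof:* Working upwards, put a cluster other than $E$ into $\mathcal K$ as soon as it contains at least $kq$ leaf edges outside the clusters chosen earlier. Then $1\le\#\mathcal K\le2N/(kq)$. Apply Lemma 2.2. Each region contains fewer than $2kq$ leaf edges.

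The regions form a rooted tree. Let the *span* of $x$ be the least subtree containing all regions that meet $E_x$. Fix a region $D$. It is the entire span of fewer than $2k$ members of $\mathcal X$, since each of them puts at least $q$ leaf edges into $D$.

If a larger span contains $D$, then a port of $D$ contains some but not all of $E_x$. As $E_x$ is connected, that port splits $x$ or a vertex below $x$. By Lemma 3.3, this happens for at most $3k$ members of $\mathcal X$. So $D$ lies in at most $5k$ spans, which proves (a).

If two members touch, their spans intersect, and the top region of one span lies in the other. Charge the pair to the former member. No member is charged more than $5k$ times, which proves (b). ∎

## 4 From Covering Problems to Pairs of Trees

Fix $k\ge1$. In this section and the next, polynomial time refers to fixed $k$.

### 4.1 A Covering Problem

We use the following consequence of the PCP theorem [2] and parallel repetition [22].

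*For every $\varepsilon>0$ there is an $m$ for which this problem is NP-hard. Given a regular bipartite graph with parts $U,V$ and a map $\varphi_{uv}:\mathbb Z_m\to\mathbb Z_m$ for each edge, distinguish the case that some labelling $a:U\cup V\to\mathbb Z_m$ satisfies $\varphi_{uv}(a(u))=a(v)$ on every edge from the case that every labelling does so on less than an $\varepsilon$-fraction of the edges.*

This is Label Cover. The usual biregular form is made regular by cloning vertices, and the smaller alphabet is padded. The next lemma is the reduction of Lund and Yannakakis [18].

**Lemma 4.1** *For every integer $t\ge1$ there is an $m$ with the following property, where $\eta:=2^{-8t-2}$ and $d:=2m$. Consider non-empty subsets $S_{g,a}$ $(g\in G,\ a\in\mathbb Z_m)$ of a set $\Omega$, such that each point $\omega$ lies in $d(\omega)$ of them, with $1\le d(\omega)\le d$. It is NP-hard to distinguish the cases*

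- **(Yes)** *for some $a:G\to\mathbb Z_m$, the sets $S_{g,a(g)}$ cover $\Omega$;*
- **(No)** *any collection of at most $t\,\#G$ of the sets misses at least $\eta\,\#\Omega$ points.*

*Proof:* Take Label Cover with $\varepsilon=1/(64t^2)$, and put $G:=U\cup V$. Let $\Omega$ consist of the pairs $(uv,z)$, where $uv$ is an edge and $z:\mathbb Z_m\to\{0,1\}$. Put
$$S_{u,a}:=\{(uv,z)\mid z(\varphi_{uv}(a))=1\},\qquad S_{v,b}:=\{(uv,z)\mid z(b)=0\},$$
where $uv$ ranges over the edges at $u$, respectively at $v$. The bounds on $d(\omega)$ hold, and a labelling that satisfies all edges gives (Yes).

Now suppose that no labelling satisfies an $\varepsilon$-fraction of the edges. A collection of at most $t\,\#G$ sets gives a list $\Lambda(g)\subseteq\mathbb Z_m$ for each vertex. By regularity, at least half of the edges have lists of size at most $4t$ at both ends. Fewer than a quarter of all edges can have such lists with $\varphi_{uv}(\Lambda(u))\cap\Lambda(v)\ne\emptyset$. Otherwise, random choices from the lists would satisfy an $\varepsilon$-fraction in expectation.

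So at least a quarter of the edges have short lists for which this intersection is empty. For each of them, at least a $2^{-8t}$-fraction of the maps $z$ are $0$ on $\varphi_{uv}(\Lambda(u))$ and $1$ on $\Lambda(v)$. The corresponding points are missed. ∎

We apply the lemma with $t:=410k^2$.

### 4.2 Items, Bins and Their Iteration

We first build two small trees whose leaves have labels in $\Xi:=\mathbb Z_m\times\Omega$.

- The root of the blue tree $B_1$ has one child, called a *bin*, for each $(g,a)\in G\times\mathbb Z_m$. This bin has one leaf labelled $(j,\omega)$ for each $j\in\mathbb Z_m$ and each $\omega\in S_{g,a+j}$.
- The root of the red tree $A_1$ has one child, called an *item*, for each $j\in\mathbb Z_m$. This item has one leaf labelled $(j,\omega)$ for each $\omega\in\Omega$. In addition, for each $(j,\omega)$, the root has $d(\omega)-1$ leaves with that label as children. We call them *fillers*.

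Each label occurs equally often in the two trees. Both have the same number $n\ge2$ of leaves, and $n\le d\,m\,\#\Omega$. The cyclic shifts will allow different items to use disjoint sets of bins. Disjoint covers play a similar role in [10].

Next we amplify by substitution, in the spirit of [14]. Put $\ell:=4d/\eta+1$. Start with one red and one blue vertex, and repeat the following $\ell$ times: make every red leaf the root of a copy of $A_1$, and every blue leaf the root of a copy of $B_1$.

The leaves present after $i$ rounds are the *$i$-vertices*. There are $n^i$ of each colour. The label of an $i$-vertex is the word in $\Xi^i$ read along the path to it.

### 4.3 Spelling Out the Labels

The number of labels is still unbounded. We reduce it by iterating a polynomial code, as in Linial's colour reduction [17].

Let $q$ be the power of two with $300k\le q<600k$. Put $p_0:=q$ and $p_{j+1}:=p_j^2$, and let $\Sigma_j:=\mathbb F_{p_j}\times\mathbb F_{p_j}$. Since $\#\Sigma_{j+1}=p_j^4$, we can identify $\Sigma_{j+1}$ with the set of graphs of polynomials of degree at most three over $\mathbb F_{p_j}$. Thus each element of $\Sigma_{j+1}$ is a $p_j$-element subset of $\Sigma_j$, and two distinct ones share at most three points.

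Take the least $J\ge1$ with $\#\Sigma_J\ge\#\Xi^\ell$, and embed $\Xi^\ell$ in $\Sigma_J$. Declare the $\ell$-vertices to have *height* $J$. Give each vertex of height $j+1$ with label $\lambda\in\Sigma_{j+1}$ one child of height $j$ for each point of $\lambda$, labelled with that point. The vertices of height $0$ are the leaves, and their labels are their types.

This completes the trees $A$ and $B$. They have the same multiset of types, drawn from a set of size $L=q^2$. Every inner vertex has at least $q$ leaves below it. Each tree has
$$N=n^\ell p_0\cdots p_{J-1}$$
leaves, and $N\ge2^\ell q\ge kq$. Since $p_0\cdots p_{J-1}<p_J\le\max(q^2,\#\Xi^\ell)$, the construction takes polynomial time.

## 5 The Exponential Gap

We can now state the main result.

**Theorem 5.1** *There is an absolute constant $C$ such that, for every fixed integer $k\ge1$ with $2^k\ge Ck^2$, it is NP-hard to distinguish*
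$$\mathrm{embc}(R)\le Ck^2\qquad\text{from}\qquad\mathrm{embc}(R)>2^k.$$
*This holds even if $\#P_e=4$ for all $e$, and $R$ is given by a deterministic scheme of complexity at most $2^{Ck^2}$.*

Taking $k=\lfloor\sqrt{w/C}\rfloor$ gives the form stated in the introduction.

*Proof:* Let $R:=R(A,B)$ for the trees of Section 4. Lemma 3.1 supplies the input scheme.

**The case (Yes).** We first match the leaves of $A_1$ and $B_1$. For the leaf $(j,\omega)$ of item $j$, choose $g$ with $\omega\in S_{g,a(g)}$, and match it to the leaf with the same label in bin $(g,a(g)-j)$. Match the fillers to the remaining blue leaves, preserving labels. Say that bin $(g,b)$ *belongs* to item $a(g)-b$. Then each bin receives only fillers and leaves of the item to which it belongs.

Apply this matching in every round, starting with the two roots. Matched $\ell$-vertices have equal labels, and hence identical trees below them. Match these trees vertex by vertex. We obtain a type-preserving bijection between the leaves of $A$ and $B$.

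We now build the hierarchy upwards. For a matched pair $(x,y)$ of leaves, $i$-vertices or vertices of positive height, the set $E_x\cup E_y$ will be a cluster. Define the *unit* of a matched pair of leaves to be this cluster. For a matched pair of inner vertices other than the roots, obtain its unit by adding the edge above $x$ and then the edge above $y$. A unit splits only the two parents.

If $x$ and $y$ have positive height, join the units of their children one at a time. If they are $i$-vertices with $i<\ell$, proceed in three steps.

1. For each bin below $y$, join the units of its children one at a time, and then add the edge from $y$ to the bin.
2. For each item below $x$, join the results for the bins belonging to it, and then add the edge from $x$ to the item.
3. Join the results for all items.

In these steps a cluster splits only $x$, one item, and either one bin or $y$. Every other cluster splits at most two vertices. Lemma 3.2 gives $\mathrm{embc}(R)\le2^{10}(q^2+1)\le Ck^2$.

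**The case (No).** Suppose that $R$ has a scheme of complexity at most $2^k$, and divide it into regions by Lemma 3.4. Call a red vertex of height $j$ *served* if it touches a blue vertex of the same height and label. Likewise, call a red $i$-vertex served if it touches a blue $i$-vertex with the same label. The two definitions agree on the $\ell$-vertices.

*Step 1: most leaves are served.* Let $\alpha_j$ be the fraction of red vertices of height $j$ that are served. The type of an unserved red leaf is orphaned in the region containing its edge. A region has at most $3k$ orphaned types. Apply Lemma 3.4(a) to the vertices of height $1$. Since the children of such a vertex have distinct types, a region contains at most $5k$ leaf edges of any one type. Hence
$$1-\alpha_0\le\frac1N\cdot\frac{6N}{kq}\cdot15k^2=\frac{90k}{q}.$$

*Step 2: half of the $\ell$-vertices are served.* Let $N_j$ be the number of red vertices of height $j$. This is also the number of blue ones, and $N_j=p_jN_{j+1}$.

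Consider a served red vertex of height $j<J$ whose parent $x$ is unserved. It touches a blue vertex with the same label. The parent $y$ of that vertex touches $x$, so $x$ and $y$ have different labels. These two labels share at most three points, so the pair $(x,y)$ accounts for at most three such children of $x$. By Lemma 3.4(b), there are at most $10kN_{j+1}$ touching pairs of height $j+1$. Therefore
$$\alpha_{j+1}\ge\alpha_j-30k/p_j.$$
As $\sum_j1/p_j\le2/q$, we obtain $\alpha_J\ge1-150k/q\ge1/2$.

*Step 3: every round loses a fixed fraction.* Let $\beta_i$ be the fraction of red $i$-vertices that are served. The $i$-vertex above a served $(i+1)$-vertex is itself served. So $\beta_i\ge\beta_\ell=\alpha_J\ge1/2$ for all $i$.

Fix $i<\ell$. By Lemma 3.4(b), at most $10kn^i$ pairs of $i$-vertices touch. So at most a quarter of the red $i$-vertices touch more than $40k$ blue ones. Consequently, at least $n^i/4$ red $i$-vertices are served and touch at most $40k$ blue $i$-vertices. Let $x$ be one of these.

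Let $\mathcal X$ consist of the $m$ items that are children of $x$, together with the bins that are children of the blue $i$-vertices touching $x$. Then $\#\mathcal X\le41k\,m\,\#G$, so at most $205k^2m\,\#G$ pairs in $\mathcal X$ touch. At least half of the items therefore touch at most $410k^2\#G=t\,\#G$ of these bins.

Let $j$ be such an item. Suppose that its child with last letter $(j,\omega)$ is served. This child touches a blue $(i+1)$-vertex with the same last letter. The parent of that vertex is a bin $(g,a)$ in $\mathcal X$ that touches the item, and $\omega\in S_{g,a+j}$. So the points $\omega$ that belong to served children are covered by at most $t\,\#G$ sets. By (No), at least $\eta\,\#\Omega$ children of the item are unserved.

Hence at least $\eta m\,\#\Omega/2\ge\eta n/(2d)$ of the $n$ vertices of round $i+1$ below $x$ are unserved. Summing over $x$ gives
$$\beta_{i+1}\le\beta_i-\frac{\eta}{8d}.$$
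Thus $\beta_\ell\le1-\ell\eta/(8d)<1/2$, contradicting Step 2. So $\mathrm{embc}(R)>2^k$. ∎

We turn to treewidth. A *formulation* of $R$ is a system of constraints on variables $x_e\in P_e$ and auxiliary Boolean variables whose solutions project onto $R$. Its treewidth is that of the graph in which two variables are adjacent if they share a constraint. Let $\mathrm{tw}(R)$ be the least treewidth of a formulation of $R$.

**Corollary 5.2** *For every sufficiently large fixed $k$, it is NP-hard to distinguish*
$$\mathrm{tw}(R)\le6\log_2k+O(1)\qquad\text{from}\qquad\mathrm{tw}(R)>k/6-1,$$
*even if $\#P_e=4$ for all $e$ and $R$ is given by a formulation of treewidth $O(k^2)$. The implied constants are absolute.*

*Proof:* We use the standard translations (cf. [19]). Given a scheme of complexity $w$, encode each non-singleton state by $\lceil\log_2w\rceil$ bits and use the relations as constraints. This gives a formulation of treewidth at most $3\log_2w+O(1)$.

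Conversely, take a formulation with a rooted tree decomposition of width $u$. We may assume that each node has at most two children, and that each $e$ has a leaf of its own with bag $\{x_e\}$. These leaves induce a binary hierarchy. As states of $F$, use the assignments to the bag at the least common ancestor of its leaves. Let $R_F$ consist of the triples that extend to a solution.

Two solutions that agree on a bag can be glued along it. Gluing from the root downwards shows that every run extends to a solution. Hence $\mathrm{embc}(R)\le4^{3(u+1)}$. Now apply Theorem 5.1. ∎

## 6 How Large Can the Gap Be?

For inputs of bounded complexity, the function $2^k$ in Theorem 5.1 cannot be replaced by an arbitrarily fast-growing one. We show this by the top-down method familiar from branch-width [20], applied to matrix rank.

**Theorem 6.1** *For every fixed $W$, there is a polynomial-time algorithm that, given a scheme for $R$ of complexity at most $W$, returns a deterministic scheme for $R$ of complexity at most $4^{8^w}$, where $w=\mathrm{embc}(R)$.*

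For $X\subseteq E$, write the indicator function of $R$ as a matrix whose rows are indexed by the assignments on $X$ and whose columns are indexed by those on $E-X$. Let $V(X)$ be its column space over $\mathbb Q$, and put $\rho(X):=\dim V(X)=\rho(E-X)$. Part (a) of the next lemma is known [6]. Part (b) uses the idea of rank concentration at a generic point [1].

**Lemma 6.2** *(a) $\rho(X\cap Y)\le\rho(X)\rho(Y)$ for all $X,Y\subseteq E$.*

*(b) For each $X$ there is a set $Z\subseteq E-X$ with $\#Z<\rho(X)$ such that $\rho(X\cap Y)\le\rho(Y)$ whenever $Y\cap Z=\emptyset$.*

*Proof:* The space $V(X\cap Y)$ is spanned by the *slices* of the members of any spanning set of $V(X)$, that is, by the functions obtained by fixing the coordinates in $X-Y$. The slices of a single column lie in the image of $V(Y)$ under one linear map, which fixes the coordinates in $Y-X$. Taking a basis of columns proves (a).

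For (b), take indeterminates $z_{e,a}$ $(e\notin X,\ a\in P_e)$ and work over $\mathbb Q(z)$. Let $v$ be the sum of all columns, where the column $\gamma$ has weight $\prod_ez_{e,\gamma_e}$. Let $U(Z)$ be spanned by the derivatives of $v$ obtained by differentiating once in a variable $z_{e,a}$ for each $e\in Z$. Then $\dim U(\emptyset)=1$ and $U(Z)\subseteq U(Z\cup\{e\})$.

Add elements to $Z$ as long as this increases the dimension. At the end, $\#Z<\rho(X)$ and $U(Z)$ is closed under all partial derivatives. It contains $v$, so it contains every column.

If $Y\cap Z=\emptyset$, the slices of all generators of $U(Z)$ lie in the image of $V(Y)\otimes\mathbb Q(z)$ under one linear map. This map sums out the coordinates in $Y-X$ with weights $z$. Hence $\rho(X\cap Y)\le\rho(Y)$. ∎

*Proof of Theorem 6.1:* Put $r:=2^w$. In an optimal scheme, the row of an assignment on a cluster $F$ is determined by the set of states it can produce at $F$. So $\rho(F)\le r$.

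We claim that every $X$ with $\#X\ge2$ and $\rho(X)\le r^2$ can be *subdivided* in the following sense. It has a partition into at least two and at most $3(r^2+1)$ parts with $\rho\le r^2$, and these parts can be joined in a binary hierarchy with $\rho\le r^3$ throughout.

To see this, take $Z$ from Lemma 6.2(b) and add two elements of $X$. Apply Lemma 2.2 to the singletons of this set in the optimal hierarchy. A region $F-F'$ has $\rho\le r^2$ by Lemma 6.2(a). If it meets $X$, then it avoids $Z$, so its intersection with $X$ also has $\rho\le r^2$. Take the non-empty intersections as the parts. Join them by the sets $X\cap F$ and $X\cap F'$, which have $\rho\le r^3$ by Lemma 6.2(a). This proves the claim.

After renaming states, the input is a binary tree labelled from a fixed finite alphabet. An assignment is described by boundedly many sets of leaves, and its membership in $R$ is expressible in monadic second-order logic. So is "$\rho(X)\le u$" for fixed $u$: it says that any $u+1$ rows and $u+1$ columns form a singular $0/1$ matrix. Thus subdivisions are defined by a fixed formula. A satisfying assignment to the free variables of a fixed such formula on a labelled tree can be found in polynomial time [11].

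Starting from $E$, subdivide until only singletons remain. By the claim, this succeeds whichever subdivisions are chosen. As $w$ is unknown, try the values $1,\dots,W$ and stop at the first success. We obtain a hierarchy with $\rho\le8^w$ on all clusters.

A $0/1$ matrix of rank at most $8^w$ has at most $2^{8^w}$ distinct rows. Use the rows as the states of non-singleton clusters, keeping only the row $1$ at $E$. At each singleton, use only the at most $w$ local states that occur in $R$. The rows of two children determine the row of their parent, so this is a deterministic scheme of complexity at most $4^{8^w}$. Equality of two rows is again expressible by a fixed formula, so representatives and relations can be computed upwards in polynomial time. ∎

**Remark 6.3** For inputs of bounded complexity, and assuming P ≠ NP, the best guarantee attainable in polynomial time lies between $2^{c\sqrt w}$ and $4^{8^w}$. We do not know whether a single exponential can be achieved.

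**Remark 6.4** Theorem 5.1 depends on two features of the definition. The schemes of Lemma 3.2 guess their mode, so the theorem does not concern the least complexity of a deterministic scheme. Also, Lemma 3.3 uses a bound on every relation, so the theorem does not cover the sum and the average of the numbers $\#R_F$, the other two conventions offered in [8].
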